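# A Short Proof of the Central Limit Theorem for Local Polynomial Estimators of Recurrent Scalar Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the central limit theorem stated by Moloche (2001) for local polynomial estimators of the drift and diffusion functions, with its constants and hypotheses corrected. The process is any nondegenerate recurrent scalar diffusion with smooth coefficients. The bandwidths are nonrandom and vanish, under sampling conditions weaker than the original ones. The kernel has compact support, or decreases rapidly while the coefficients and the speed measure satisfy growth conditions. An example shows that some such restriction is needed.

The proof reveals in advance every trip of the process away from the point of estimation. This determines the local time to first order and leaves the nearby noise untouched, so the ordinary martingale central limit theorem applies.

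For compactly supported kernels we also prove almost sure convergence. For the drift this uses an extra logarithmic factor, which cannot simply be dropped.

## 1 Introduction.

This paper proves the central limit theorem for local polynomial estimation of a recurrent diffusion from equally spaced data, as the time span grows and the sampling interval shrinks. The result is Theorems 5 and 7 of Moloche [13], in corrected form. One argument covers the drift and the diffusion function, every polynomial degree, and both positive and null recurrence.

The obstacle is the norming. To first order the estimation error is a martingale divided by the local time at the point of estimation. For a null recurrent process the local time can remain random in the limit, so its dependence on the martingale has to be controlled.

Florens-Zmirou [5] treated a fixed time span, and Fan and Zhang [4] treated local polynomials for stationary processes. The recurrent theory is due to Bandi and Phillips [2], and Aït-Sahalia and Park [1] developed it for local constant and local linear fits. Moloche follows [2], using time changes and the asymptotic Knight theorem. His argument gives independence from an auxiliary Brownian motion, and leaves independence from the local time unproved. Another route uses regeneration and Mittag-Leffler limits under regular variation; see Höpfner and Löcherbach [7] and, for kernel estimators, McErlean and Wu [12]. Without regular variation, Loukianova and Loukianov [11] obtain rates of convergence.

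Our route needs no limit law for the local time. We condition on all the trips that the process will make away from a fixed neighborhood of the point. The law of large numbers and the monotonicity of time then give the local time up to a factor $1+o(1)$. The norming thus becomes known at time zero, while the local increments keep their law. Knight's theorem, Tauberian theory and the splitting of cases by type of recurrence all disappear.

Splitting a path into independent pieces at fixed levels is classical [8]. The closest idea known to us is that of Csáki, Csörgő, Földes and Révész [3], who use strong approximation to replace a local time by one independent of the fluctuations of an additive functional. A related self-normalized limit for sums over cycles of possibly infinite mean appears in [15], through a joint functional limit. Only a first order equivalence is needed here, and it takes a few lines.

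Several statements in [13] are false as printed, and Section 3 accounts for each change. Section 2 contains the assumptions and the construction, Section 3 the results, and Section 4 the positive recurrent case. Section 5 contains the proofs. For compactly supported kernels the whole proof of the central limit theorem is in Sections 5.1–5.3.

## 2 Preliminaries.

Let $X$ solve
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$$
on an open interval $I$, with an arbitrary initial law. Fix an integer $p\ge0$ and a point $x\in I$.

**Assumption 1.** *$\mu,\sigma^2\in C^{p+1}(I)$ and $\sigma>0$. The process is recurrent: from any starting point it stays in $I$ and hits every point of $I$, almost surely.*

The speed density is $m(y)=\sigma^{-2}(y)\exp\int_x^y2\mu/\sigma^2$. The local time $L(t,y)$ is the continuous occupation density, so that $\int_0^t\varphi(X_s)\,ds=\int\varphi(y)L(t,y)\,dy$.

We observe $X$ at the times $t_i=i\Delta$, $0\le i\le n$. Put $T=n\Delta$ and $L=L(T,x)$. For a bandwidth $h$, write
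$$D_i=X_{t_{i+1}}-X_{t_i},\qquad U_i=(X_{t_i}-x)/h,\qquad e(u)=(1,u,\dots,u^p)'.$$
Sums over $i$ run from $0$ to $n-1$. Let $f=\mu$ when $r=1$ and $f=\sigma^2$ when $r=2$. The local polynomial estimator of $\theta=(h^\nu f^{(\nu)}(x)/\nu!)_{\nu=0}^p$ is
$$\hat\theta=\Big(\sum_iK(U_i)e(U_i)e(U_i)'\Big)^{-1}\sum_iK(U_i)e(U_i)\frac{D_i^r}{\Delta},$$
or zero if the matrix is singular. Set $\hat f^{(\nu)}(x)=\nu!\,h^{-\nu}\hat\theta_\nu$.

Let $\mathcal K$ be the class of almost everywhere continuous Borel functions $\varphi$ such that $(1+|u|)^j\varphi(u)$ is bounded for every $j$. Define $\mathbf S=\int Kee'\,du$ and $\mathbf R=\int K^2ee'\,du$.

**Assumption 2.** *$K\in\mathcal K$, the matrix $\mathbf S$ is invertible, and one of the following holds.*

*(a) $K$ has compact support.*

*(b) $|\mu(y)|+\sigma(y)\le C(1+|y|)$ on $I$, and $\int_I(1+|y|)^{-q}m(y)\,dy<\infty$ for some $q>0$.*

Every kernel allowed in [13] lies in $\mathcal K$, since the conditions there make $u^jK(u)$ integrable and of bounded variation. Invertibility of $\mathbf S$ is implicit there, and holds if $K\ge0$ and $\int K>0$.

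**Assumption 3.** *$T$, $\Delta$ and $h$ are nonrandom functions of $n$, with $T\to\infty$, $\Delta\to0$, $h\to0$, and*
$$\Delta\log(1/\Delta)/h^2\to0,\qquad \Delta L\to0\ \text{ a.s.}$$

Since $L\to\infty$, both displayed conditions follow from the condition $(\Delta\log(1/\Delta))^{1/2}L/h\to0$ a.s. of [13].

We next build a convenient version of $X$. Translate so that $x=0$, choose $\delta>0$ with $[-3\delta,3\delta]\subset I$, and put $J=[-\delta,\delta]$. A *trip* of sign $\pm$ is the diffusion started at $\pm3\delta$ and run until it hits $\pm2\delta$. Take the following independent objects:

1. an initial path, which is the diffusion run from its initial law until it is first in $[-2\delta,2\delta]$;
2. an i.i.d. sequence of trips of each sign;
3. a Brownian motion $W$.

Let $\mathcal G$ be the σ-field generated by the first two items. Let $X^\circ$ start where the initial path ends, solve the equation driven by $W$ inside $(-3\delta,3\delta)$, and jump to $\pm2\delta$ whenever it reaches $\pm3\delta$. Its pieces between jumps are called *stays*.

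Place the initial path before $X^\circ$, and at each jump insert the next unused trip of that sign. By the strong Markov property the resulting process has the law of $X$. All our statements depend only on that law, so we work with this version.

Let $\gamma(t)$ be the time spent in stays up to time $t$. It is a stopping time for the filtration of $W$ enlarged by $\mathcal G$. The path of $X$ up to $t$ is determined by $\mathcal G$ and by $W$ up to $\gamma(t)$. Trips avoid $J$, so the strong Markov property of $W$ gives:

> $(*)$ On $\{X_t\in J\}$, given $\mathcal G$ and the past of $X$, the path after $t$ stopped at $\pm3\delta$ has the law of the diffusion started at $X_t$ and stopped at $\pm3\delta$.

**Lemma 1.** *Under Assumption 1 the following hold almost surely as $t\to\infty$.*

*(i) $L(t,0)\to\infty$. Both $\gamma(t)$ and the number of stays begun by time $t$ are $O(L(t,0))$. The ratio $L(t,\cdot)/L(t,0)$ converges uniformly on $[-2\delta,2\delta]$ to a continuous function.*

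*(ii) $L(t,0)/\Lambda_t\to1$ for some $\mathcal G$-measurable variables $\Lambda_t\ge1$.*

Besides elementary stochastic calculus, we use four classical facts.

- *Barlow–Yor inequality* [14, Theorem XI.2.4]. The local times of a continuous martingale $M$ with $M_0=0$ satisfy $E\sup_aL^a_\infty(M)\le C\,E\langle M\rangle_\infty^{1/2}$.
- *Strong law of large numbers* [10, Corollary 7.10]. Averages of i.i.d. elements of a separable Banach space with integrable norm converge almost surely to their mean.
- *Martingale central limit theorem* [6, Corollary 3.1 and the remarks after it]. Suppose that, in probability, the conditional covariances of a martingale difference array sum to a constant matrix $\Sigma$ in the limit, and the conditional fourth moments sum to zero. Then the row sums converge in law to $N(0,\Sigma)$.
- *Ratio ergodic theorem* [8, §6.8]. If $\psi\ge0$ and $\int\psi m<\infty$, then $\int_0^t\psi(X_s)\,ds/L(t,x)\to\int\psi m/m(x)$ almost surely. This is used only for Assumption 2(b) and for positive recurrent processes.

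## 3 Results: the recurrent case.

The effective number of observations near $x$ is $N=hL/\Delta$.

**Lemma 2.** *Under Assumptions 1 and 3, almost surely, for every $\varphi\in\mathcal K$,*
$$\frac1N\sum_i\varphi(U_i)1_J(X_{t_i})\to\int\varphi(u)\,du .$$
*Moreover, almost surely for large $n$, the path does not reach $\pm2\delta$ during any sampling interval that starts in $J$.*

Define
$$a_n=(hL\Delta^{1-r})^{1/2},\qquad b=\frac{f^{(p+1)}(x)}{(p+1)!}\,\mathbf S^{-1}\!\int u^{p+1}K(u)e(u)\,du .$$

**Theorem 1.** *Under Assumptions 1–3, for $r=1,2$,*
$$\hat\theta-\theta=h^{p+1}\big(b+o_P(1)\big)+\frac{Z_n}{a_n},\qquad Z_n\xrightarrow{d}Z\sim N\big(0,\ r\sigma^{2r}(x)\,\mathbf S^{-1}\mathbf R\mathbf S^{-1}\big).\tag{1}$$
*If also $L/v_n\xrightarrow{d}V$ for some constants $v_n>0$, then $(Z_n,L/v_n)\xrightarrow{d}(Z,V)$ with $Z$ and $V$ independent.*

The last assertion gives the mixed normal form of the limit. Let $s^{\nu\nu}$, $0\le\nu\le p$, be the diagonal entries of $\mathbf S^{-1}\mathbf R\mathbf S^{-1}$. Reading (1) coordinate by coordinate gives the two limit theorems.

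**Corollary 1.** *(CLT for the diffusion function) Under Assumptions 1–3, if $h^{2p+3}L/\Delta\to0$ in probability, then*
$$\sqrt{h^{2\nu+1}L/\Delta}\,\big(\hat\sigma^{2(\nu)}(x)-\sigma^{2(\nu)}(x)\big)\xrightarrow{d}N\big(0,\ 2(\nu!)^2s^{\nu\nu}\sigma^4(x)\big).$$

**Corollary 2.** *(CLT for the drift) Under Assumptions 1–3, if $h^{2p+3}L\to0$ in probability, then*
$$\sqrt{h^{2\nu+1}L}\,\big(\hat\mu^{(\nu)}(x)-\mu^{(\nu)}(x)\big)\xrightarrow{d}N\big(0,\ (\nu!)^2s^{\nu\nu}\sigma^2(x)\big).$$

By (1), $\hat\theta-\theta\to0$ in probability for $r=2$, and also for $r=1$ if $hL\to\infty$ in probability. The next result corresponds to Theorems 4 and 6 of [13]. We prove it only for compactly supported kernels.

**Theorem 2.** *Under Assumptions 1, 2(a) and 3, $\hat\theta-\theta\to0$ almost surely for $r=2$. The same holds for $r=1$ if $hL/\log n\to\infty$ almost surely.*

These statements depart from the printed ones in six ways.

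1. *Recurrence is assumed.* In [13] it is deduced from nonexplosion, but Brownian motion with drift shows that it does not follow.
2. *The constants change.* Theorem 1 gives $2$ in place of $4$, and $(\nu!)^2$ in place of $\nu!$.
3. *The drift bandwidth condition is reversed.* Theorem 7 of [13] asks for $h^{2p+3}L\to\infty$. By (1), the normalized error then diverges whenever $b_\nu\ne0$.
4. *Kernels of unbounded support need a growth condition.* Example 1 in Section 5.6 satisfies the hypotheses of Theorems 4 and 5 of [13], yet the Gaussian kernel estimator is inconsistent.
5. *The condition $hL\to\infty$ does not give almost sure convergence of the drift estimator.* See Example 2.
6. *The clauses allowing $h\to\infty$ for polynomial coefficients are removed.* Take Brownian motion from $0$, a kernel constant near $0$, and $h\ge n$. With probability tending to one all weights are equal. For $p=0$ the estimators are then $X_T/T$ and $\sum D_i^2/T$, and their normalized errors have order $(hL/T)^{1/2}\to\infty$. For $p=1$, $\hat\theta_1$ is $h$ times a nonzero least squares slope, and diverges if $h$ grows fast enough.

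## 4 The positive recurrent case.

Suppose that $\int_Im<\infty$, and let $\pi=m/\int_Im$. The ratio ergodic theorem gives $L/T\to\pi(x)$ almost surely. The last condition in Assumption 3 becomes $T\Delta\to0$, and Corollaries 1 and 2 take the following form for any initial law.

**Corollary 3.** *Under Assumptions 1–3 and $\int_Im<\infty$,*
$$\sqrt{nh^{2\nu+1}}\,\big(\hat\sigma^{2(\nu)}(x)-\sigma^{2(\nu)}(x)\big)\xrightarrow{d}N\Big(0,\frac{2(\nu!)^2s^{\nu\nu}\sigma^4(x)}{\pi(x)}\Big)\quad\text{if }nh^{2p+3}\to0,$$
$$\sqrt{Th^{2\nu+1}}\,\big(\hat\mu^{(\nu)}(x)-\mu^{(\nu)}(x)\big)\xrightarrow{d}N\Big(0,\frac{(\nu!)^2s^{\nu\nu}\sigma^2(x)}{\pi(x)}\Big)\quad\text{if }Th^{2p+3}\to0.$$

## 5 Proofs.

Throughout, $x=0$, and $C$ is a constant that may change from line to line.

### 5.1 Proof of Lemma 1.

The jumps of $X^\circ$ to $+2\delta$ cut it into i.i.d. cycles, after an initial piece. The number of stays in a cycle has a geometric tail. Each stay has finite mean length. The maximum of its occupation density also has finite mean, by the Barlow–Yor inequality, because a stay is a bounded martingale in natural scale.

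Let $k_\pm(c)$ count the jumps of each sign of $X^\circ$ up to its own time $c$, and let $L^\circ$ be its occupation density. Apply the strong law to the cycles, in $\mathbb R$ and in $C[-2\delta,2\delta]$, and use monotonicity between their endpoints. Almost surely,
$$k_\pm(c)/c\to\kappa_\pm>0,\qquad L^\circ(c,\cdot)/c\to\lambda(\cdot)\ \text{ uniformly},$$
where $\kappa_\pm$ and $\lambda$ are nonrandom, $\lambda$ is continuous, and $\lambda(0)>0$. Since $\gamma(t)\to\infty$ and $L(t,y)=L^\circ(\gamma(t),y)$ for $|y|\le2\delta$, this proves (i).

Let $\zeta_0$ be the duration of the initial path, and $\zeta_k^\pm$ the durations of the trips. When the clock of $X^\circ$ reads $c$, the real time is
$$\Gamma(c)=\zeta_0+c+\sum_{k\le k_+(c)}\zeta_k^++\sum_{k\le k_-(c)}\zeta_k^- ,$$
and $\gamma(t)=\inf\{c:\Gamma(c)>t\}$. Define $\bar\Gamma$ and $\bar\gamma$ in the same way, with $\kappa_\pm c$ in place of $k_\pm(c)$. These are $\mathcal G$-measurable.

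All durations are nonnegative. Hence, for each $\varepsilon\in(0,1)$ and all large $c$,
$$\bar\Gamma((1-\varepsilon)c)\le\Gamma(c)\le\bar\Gamma((1+\varepsilon)c).$$
Inverting gives $\gamma(t)/\bar\gamma(t)\to1$. So (ii) holds with $\Lambda_t=\max\{1,\lambda(0)\bar\gamma(t)\}$. ∎

### 5.2 Proof of Lemma 2.

Almost surely as $a\to0$, the increments of a Brownian motion over lags at most $a$ in $[0,1/a]$ are $O((a\log(1/a))^{1/2})$. This follows from the Gaussian tail of the maximum, a union bound over $O(a^{-2})$ intervals, and Borel–Cantelli along dyadic $a$.

The drift of $X^\circ$ is bounded, and its martingale part is a Brownian motion run at bounded speed. Therefore, within a single stay and before any clock time of order $o(1/\Delta)$,
$$X^\circ\text{ moves by }O\big((a\log(1/a))^{1/2}\big)\text{ in any time }a\le\Delta.\tag{2}$$
This applies up to real time $T$, since $\gamma(T)=O(L)=o(1/\Delta)$. For $a=\Delta$ the bound is $o(h)$.

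Stays end at $\pm3\delta$ and, except at time zero, begin at $\pm2\delta$. So for large $n$, every sampling interval on which the path meets $J$ lies within one stay, and the path oscillates by $o(h)$ on it. This proves the second assertion.

Let $\varphi_n=\varphi\,1_{[-\delta/h,\delta/h]}$ and $\omega_\varepsilon(u)=\sup_{|v-u|<\varepsilon}|\varphi_n(v)-\varphi_n(u)|$. For large $n$, the occupation formula and Lemma 1(i) give
$$\Big|\Delta\sum_i\varphi_n(U_i)-\int_0^T\varphi_n(X_s/h)\,ds\Big|\le\int_0^T\omega_\varepsilon(X_s/h)1_{\{|X_s|\le2\delta\}}\,ds\le ChL\int\omega_\varepsilon .$$
The last integral is at most $C\varepsilon$ plus the same integral formed with $\varphi$, which tends to zero with $\varepsilon$ by dominated convergence. Finally, by Lemma 1(i) again,
$$\int_0^T\varphi_n(X_s/h)\,ds=h\int\varphi_n(u)L(T,hu)\,du=hL\Big(\int\varphi+o(1)\Big).\qquad∎$$

### 5.3 Proof of Theorem 1.

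*One increment.* Let $Y$ be the diffusion started at $y=hu\in J$ and stopped at $\pm3\delta$, and put $\xi=(Y_\Delta-y)/\sqrt\Delta$. Let $\tilde f$ be the Taylor polynomial of $f$ at $0$ of degree $p+1$. We claim that, uniformly in $y\in J$,
$$E\xi^8\le C,\qquad \operatorname{Var}(\xi^r)=r\sigma^{2r}(0)+O(h)(1+|u|),\tag{3}$$
$$\Delta^{r/2-1}E\xi^r=\tilde f(y)+O(\Delta)+o(h^{p+1})(1+|u|)^{p+2}.\tag{4}$$

To see this, redefine $\mu$ and $\sigma$ to be zero at $\pm3\delta$, so that $Y$ solves the equation for all time. The coefficients remain bounded on $[-3\delta,3\delta]$. They still satisfy $|\sigma(z)-\sigma(0)|\le C|z|$ and $|\mu(z)-\mu(y)|\le C|z-y|$ there.

For $s\le\Delta$ and any fixed $k$, the Burkholder inequality gives $\|Y_s-y\|_k\le C\sqrt\Delta$. As $\sqrt\Delta\le h$, it follows that $\|Y_s\|_k\le Ch(1+|u|)$. A second application gives
$$\|\xi-\sigma(0)B_\Delta/\sqrt\Delta\|_4\le Ch(1+|u|).$$
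This proves (3), since the $r$-th power of a standard normal variable has variance $r$ for $r=1,2$.

By Itô's formula,
$$E(Y_\Delta-y)^r=\int_0^\Delta Ef(Y_s)\,ds+2(r-1)\int_0^\Delta E\big[(Y_s-y)\mu(Y_s)\big]\,ds .$$
The last integrand is $\mu(y)E(Y_s-y)+O(E(Y_s-y)^2)=O(\Delta)$. Also $E\tilde f(Y_s)=\tilde f(y)+O(\Delta)$, by Itô's formula for the polynomial $\tilde f$. For each $\varepsilon>0$ we have $|f(z)-\tilde f(z)|\le\varepsilon|z|^{p+1}+C_\varepsilon|z|^{p+2}$ on $[-3\delta,3\delta]$. With the bound on $\|Y_s\|_k$, this proves (4).

*The expansion.* Put $\mathbf S_n=N^{-1}\sum_iK(U_i)e(U_i)e(U_i)'$. The normal equations read
$$\mathbf S_n(\hat\theta-\theta)=\frac1N\sum_iK(U_i)e(U_i)\big(D_i^r/\Delta-e(U_i)'\theta\big).\tag{5}$$
Under Assumption 2(a), the terms with $X_{t_i}\notin J$ vanish for large $n$. Under 2(b), Section 5.4 shows that they contribute $o_P(h^{p+1})$ to $\mathbf S_n$ and to the right side. We discard them, and Lemma 2 gives $\mathbf S_n\to\mathbf S$.

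Let $\mathcal F_i=\mathcal G\vee\sigma(X_s:s\le t_i)$ and $w_i=K(U_i)e(U_i)1_J(X_{t_i})$. When $X_{t_i}\in J$, let $\sqrt\Delta\,\xi_i$ be the increment over $[t_i,t_{i+1}]$ of the path stopped at its first visit to $\pm3\delta$ after $t_i$. Otherwise let $\xi_i=0$. Set
$$\eta_i=\xi_i^r-E[\xi_i^r\mid\mathcal F_i].$$
By $(*)$, the estimates (3) and (4) hold for $\xi_i$ conditionally on $\mathcal F_i$. By Lemma 2, almost surely for large $n$, $D_i=\sqrt\Delta\,\xi_i$ whenever $X_{t_i}\in J$. Moreover,
$$\tilde f(hu)=e(u)'\theta+(hu)^{p+1}f^{(p+1)}(0)/(p+1)!\,.$$
Inserting (4) in (5) and summing with Lemma 2, we obtain, almost surely,
$$\mathbf S_n(\hat\theta-\theta)=h^{p+1}\big(\mathbf Sb+o(1)\big)+O(\Delta)+\frac1{a_n\sqrt N}\sum_iw_i\eta_i .\tag{6}$$
The term $O(\Delta)$ can be absorbed in $Z_n/a_n$, because $a_n\Delta\le(hL\Delta)^{1/2}\to0$.

*The limit.* Put $N_*=h\Lambda_T/\Delta$. By Lemma 1(ii), $N/N_*\to1$. Since $N_*$ is $\mathcal F_0$-measurable, the variables $w_i\eta_i/\sqrt{N_*}$ form a martingale difference array. By (3) and Lemma 2, almost surely,
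$$\frac1{N_*}\sum_iw_iw_i'\,E[\eta_i^2\mid\mathcal F_i]\to r\sigma^{2r}(0)\mathbf R,\qquad \frac1{N_*^2}\sum_i|w_i|^4E[\eta_i^4\mid\mathcal F_i]=O(1/N)\to0 .$$
The martingale central limit theorem now gives (1).

Nothing in this step changes if we condition on events of $\mathcal G$ whose probabilities stay away from zero. Conditioning on $\{\Lambda_T/v_n\le v\}$, for continuity points $v$ of the law of $V$, gives the joint limit. ∎

### 5.4 Distant observations under Assumption 2(b).

Let $\varphi\in\mathcal K$, and let $V_i$ stand for $\Delta$, $D_i$ or $D_i^2$. We show that, for all large $j$,
$$\sum_i\varphi(U_i)1_{\{X_{t_i}\notin J\}}V_i=O_P(h^jL).\tag{7}$$
Dividing by $hL$ and taking $j\ge p+3$ gives the bound used in (5).

Write $\psi(y)=(1+|y|)^{-q}$, $Q_i=\Delta\sum_{k\le i}\psi(X_{t_k})$ and $Q=Q_{n-1}$. Let $E_i$ denote expectation given $(X_s)_{s\le t_i}$. Suppose that $g_i$ is determined at time $t_{i+1}$ and that $E_ig_i^2\le C\Delta\psi(X_{t_i})$. The martingale with increments $(g_i-E_ig_i)(1+Q_i)^{-3/4}$ then has second moment at most $C\int_0^\infty(1+t)^{-3/2}dt$. Doob's inequality and summation by parts give
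$$\sum_i(g_i-E_ig_i)=O_P\big((1+Q)^{3/4}\big).\tag{8}$$

Linear growth gives the standard bounds
$$|E_iD_i|\le C\Delta(1+|X_{t_i}|),\qquad E_i|X_s-X_{t_i}|^k\le C\Delta^{k/2}(1+|X_{t_i}|)^k\quad(t_i\le s\le t_{i+1}).$$

First take $g_i=\int_{t_i}^{t_{i+1}}\min\{\psi(X_s),\psi(X_{t_i})\}\,ds$. Then $g_i\le\Delta\psi(X_{t_i})$, and Jensen's inequality gives $E_ig_i\ge\Delta\psi(X_{t_i})/C$. By (8),
$$Q\le C\int_0^T\psi(X_s)\,ds+O_P\big((1+Q)^{3/4}\big).$$
The ratio ergodic theorem now gives $Q=O_P(L)$.

Next let $g_i$ be $h^{-j}$ times the $i$-th term of (7), with $j\ge q+2$. For $y\notin J$ we have $|\varphi(y/h)|\le Ch^j(1+|y|)^{-j}$. Hence both $|E_ig_i|$ and $E_ig_i^2$ are at most $C\Delta\psi(X_{t_i})$. By (8), $\sum_ig_i=O_P(1+Q)=O_P(L)$, which is (7). ∎

### 5.5 Proof of Theorem 2.

The stopped diffusion has bounded coefficients, so $E\exp(\xi^2/C)\le C$. Let $\varphi\in\mathcal K$ have compact support, and write $\varphi_i=\varphi(U_i)$. For small $|\alpha|$ we then have $E[e^{\alpha\varphi_i\eta_i}\mid\mathcal F_i]\le e^{C\alpha^2|\varphi_i|}$. The maximal inequality for positive supermartingales shows that, for small $\alpha>0$ and outside an event of probability $2e^{-z}$,
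$$\Big|\sum_{i<l}\varphi_i\eta_i\Big|\le C\alpha\sum_{i<l}|\varphi_i|+\frac z\alpha\qquad\text{for all }l.\tag{9}$$

*Drift.* Take $\alpha=\varepsilon\sqrt\Delta$ and $z=2\log n$. By Borel–Cantelli and Lemma 2, the last term of (6) is almost surely $O(\varepsilon)+O(\log n/(\varepsilon hL))$. Let $\varepsilon\to0$.

*Diffusion function.* It suffices to prove that, almost surely,
$$\frac1N\sum_i\varphi_i\xi_i^2\to\sigma^2(0)\int\varphi .\tag{10}$$
Indeed, (10) gives $\mathbf S_n\hat\theta\to\sigma^2(0)\mathbf Se(0)$, while $\theta\to\sigma^2(0)e(0)$. Since $\xi_i^2\ge0$, approximation from above and below allows us to assume that $\varphi$ is Lipschitz.

Regard the $k$-th stay as a stopped diffusion. Sample it with step $\Delta$ and offset $\tau$, obtaining $y_0,y_1,\dots$. For fixed $(k,\Delta,h,\tau)$ with $\sqrt\Delta\le h$ and $h$ small, (9) applies to this sample. The estimate preceding (4)'s proof gives $E\xi^2=\sigma^2(0)+O(h)$ on the support of the weights. Thus, outside an event of probability $2e^{-z}$, for all $l$,
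$$\Big|\sum_{i<l}\varphi\Big(\frac{y_i}h\Big)\Big(\frac{(y_{i+1}-y_i)^2}\Delta-\sigma^2(0)\Big)\Big|\le C(\alpha+h)\sum_{i<l}\Big|\varphi\Big(\frac{y_i}h\Big)\Big|+\frac z\alpha .\tag{11}$$
Fix $\alpha$ and take $z=100j$. By Borel–Cantelli, almost surely for large $j$, (11) holds for all $k\le2^j$ and all such triples $(\Delta,h,\tau)$ in $[0,1]^3\cap2^{-20j}\mathbb Z^3$.

For the actual sample choose $j$ with $2^{-j-1}<\Delta\le2^{-j}$. There are $O(L)=o(2^j)$ stays before $T$, each with $O(\Delta^{-2})$ sampling times before $T$. Round $\Delta$, $h$ and the offset of each stay to the lattice. The sampling times move by $O(\Delta^{18})$, so the positions move by $O(\Delta^8)$, by (2). Each term of (11) changes by $O(\Delta^6)$, and each sum by $O(\Delta^4)$.

Adding over the stays, dividing by $N$ and using Lemma 2 gives
$$\frac1N\Big|\sum_i\varphi_i\big(\xi_i^2-\sigma^2(0)\big)\Big|=O(\alpha+h)+O\Big(\frac{\Delta\log(1/\Delta)}{\alpha h}\Big).$$
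Let $n\to\infty$, and then $\alpha\to0$ along a sequence. With Lemma 2, this proves (10). ∎

### 5.6 Two counterexamples.

**Example 1.** Let $\mu=0$, $\sigma^2(y)=e^{-\cosh y}$, $X_0=x=0$ and $p=0$, with the Gaussian kernel. Put $\ell=\log T$, $h=\ell^{-1/4}$ and $\Delta=\ell^{-5/8}$.

Let $F''=2/\sigma^2$ with $F(0)=F'(0)=0$. Then $F(X_t)-t$ is a local martingale. So $M=\sup_{t\le T}|X_t|$ satisfies $P(M\ge y)\le T/F(y)$, and $F(y)\ge e^{\cosh(y-1)}$ for $y\ge1$. Hence $EM^2=O((\log\ell)^2)$, and Tanaka's formula gives $EL=O(\log\ell)$.

Borel–Cantelli along $\ell=2^j$ gives $L=O(\ell^\varepsilon)$ almost surely, for every $\varepsilon>0$. Thus $(\Delta\log(1/\Delta))^{1/2}L/h\to0$ and $h^3L/\Delta\to0$, as [13] requires. However, $E\sum D_i^2=EX_T^2$, and so
$$\hat\sigma^2(0)\le\frac{e^{M^2/2h^2}}{T}\sum_iD_i^2=e^{-\ell+o_P(\ell)}\,O_P\big((\log\ell)^2\big)\to0\ne\sigma^2(0).$$

**Example 2.** Let $dX_t=-X_t\,dt+dB_t$, $x=0$ and $p=0$, with a compactly supported kernel. Put $T=n^{1/6}$, $\Delta=T^{-5}$ and $h=c/T$. For fixed $c$, Theorem 1 gives $\hat\mu_n(0)$ a nondegenerate normal limit.

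By Lemma 2, the terms with $t_i\le\sqrt T$ contribute a vanishing share of the conditional variance. The limit is therefore unchanged by conditioning on an event determined in bounded time. By approximation, it is unchanged by conditioning on any event of positive probability. It follows that $\{|\hat\mu_n(0)|\le1\text{ for all }n\ge n_0\}$ is a null event for every $n_0$.

Now use $c=1,2,\dots$ on successive blocks of indices $n$. Make the blocks so long that $c\le\log n$ eventually, and that each contains an $n$ with $|\hat\mu_n(0)|>1$ with probability at least $1/2$. Then $hL\to\infty$ and the hypotheses of Theorem 6 of [13] hold. Yet $|\hat\mu_n(0)|>1$ infinitely often with probability at least $1/2$, although $\mu(0)=0$.
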